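# The Optimal Convergence Rate of Over-the-Air Federated Learning with Device Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how fast federated learning (FL) can converge over a noisy fading multiple access channel (MAC) when, on average, $B$ of the $N$ devices pass a channel-based selection in each round. The losses are high dimensional, strongly convex and smooth, with condition number $\kappa$. For a signal-to-noise ratio (SNR) large compared with $\sqrt B$, we find the minimax convergence exponent over all algorithms and all codes. The result holds up to a factor that tends to one as $N$ grows, uniformly in $B$ and $\kappa\ge2$. The exponent is that of FedSplit at an explicit effective condition number, which is $\kappa(1+4N/B^2)$ when $\kappa\gg N$. It is attained by a variant of FedSplit based on over-the-air computation (AirComp). At any fixed SNR, the same algorithm attains the exponent of noiseless FedSplit with full participation, once $B$ exceeds $\sqrt N+N/\sqrt\kappa$ by a logarithmic factor. The converse holds at every SNR and places no limit on local computation.

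## I. Introduction

Federated learning trains a shared model from data that stay on edge devices. In wireless networks the uplink is a major cost, and AirComp lowers it by letting the channel add the devices' signals [1], [2]. A device in a deep fade cannot invert its channel, so AirComp systems commonly admit only devices whose gains exceed a threshold. The server therefore sees a noisy sum over a random subset of devices. A basic question is how many communication rounds this costs, especially for ill-conditioned problems.

Several analyses of AirComp address this question. Xia et al. [3] combined threshold-based selection with FedSplit [4], aiming to retain its $O(\sqrt\kappa\log(1/\epsilon))$ round complexity. Their bound has an error floor, and they left the choice of the threshold open. The authors of [5] obtained an $O(1/T)$ rate by time-varying precoding, and the authors of [6] accelerated gradient descent over a fading MAC up to a noise term. For a single link, converse results are known for nonsmooth problems [7], as are exact contraction factors for classes of quantized gradient methods [8].

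More is known for noiseless links. Point-SAGA [9] with $B$ devices per round needs $O((N/B+\sqrt{\kappa N/B})\log(1/\epsilon))$ rounds [10]. Katyusha [11] and ADIANA, as analyzed in [12], achieve the better order $(\sqrt\kappa+(N+\sqrt{N\kappa})/B)\log(1/\epsilon)$. Lower bounds of this order are known in oracle and linear-span models [12]–[14]. These results do not identify the optimal exponent. Their lower bounds do not cover arbitrary messages, and their algorithms do not tolerate channel noise that no device observes.

In this paper, we identify the optimal exponent for large networks and attain it over the noisy MAC. For $\kappa\gg N$, the optimal number of rounds for mean-squared error $\epsilon$ is asymptotically

$$\frac14\sqrt{\kappa\left(1+\frac{4N}{B^2}\right)}\;\ln\frac1\epsilon. \tag{1}$$

Thus the delay of one exchange per round and the delay of waiting for individual devices add in squares. On noiseless links, the endpoints $B=N$ and $B=1$ were already attained in [4] and [10]. We obtain the whole curve and a matching converse.

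Our algorithm uses stored reference vectors as in [9], [15], a pull toward them as in [11], and linear hashing of sums as in [16], [17]. The new step is to damp the average of the local models and their deviations differently. Our converse uses the chain idea of [13], [18] and a hidden-index argument in the style of pointer chasing [19]. Its main new ingredient is a tree of losses that imposes both delays at once.

*Notations*: For $r=(r_1,\dots,r_N)$ with $r_n\in\mathbb R^d$, we write $\bar r=\frac1N\sum_nr_n$, $\tilde r_n=r_n-\bar r$ and
$$\|r\|_N^2=\frac1N\sum_n\|r_n\|^2=\|\bar r\|^2+\|\tilde r\|_N^2.$$
Along a sequence, $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between positive constants.

## II. System Model and Problem Formulation

### A. Federated Optimization

Each of $N\ge2$ devices holds a loss $f_n:\mathbb R^d\to\mathbb R$ that is $\mu$-strongly convex and $L$-smooth. The server holds no data and seeks

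$$\theta^*=\arg\min_\theta F(\theta),\qquad F=\sum_{n=1}^Nf_n. \tag{2}$$

We set $\kappa=L/\mu$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

### B. FedSplit

Let $\operatorname{prox}_{s,n}(z)=\arg\min_\theta\{f_n(\theta)+\|\theta-z\|^2/(2s)\}$. FedSplit updates the local models $a_n$ by

$$a_n^{t+1}=a_n^t+2\big(\operatorname{prox}_{s,n}(2\bar a^t-a_n^t)-\bar a^t\big). \tag{3}$$

**Theorem 1** ([4]). *Let $s=1/\sqrt{\mu L}$ and $a_n^*=\theta^*-s\nabla f_n(\theta^*)$. Then $\|\bar a^t-\theta^*\|^2\le q^{2t}\|a^0-a^*\|_N^2$.*

*Remark 1*: Errors in the average accumulate in (3). Suppose that $f_n=\frac\mu2\|\cdot\|^2$ and that the server returns $\bar a^t+e^t$, with independent centered errors of variance $\sigma^2$. Then $\bar a^{t+1}=q(\bar a^t+2e^t)$, whose stationary variance is about $\sqrt\kappa\,\sigma^2$. The analysis in [3] applies Theorem 1 to the perturbed iterates and so omits this effect.

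### C. Communication Protocol

In round $t=1,2,\dots$, the channel gains $h_n^t$, known to all, determine a set $\mathcal B^t$ of selected devices. Every selected device has $|h_n^t|\ge\gamma>0$, and the others stay silent. Each device is selected with probability $p$, and $B=Np$. A round has three steps.

1. Each selected device sends a control word, and the server answers with one. Each word takes at most $d^3$ values. This exchange of $O(\log d)$ bits allows a common scaling factor, as in [3].
2. The selected devices transmit $x_n^t\in\mathbb C^d$ with $\|x_n^t\|^2\le dP$. The server receives
$$y^t=\sum_{n\in\mathcal B^t}h_n^tx_n^t+w^t,\qquad w^t\sim\mathcal{CN}(0,\sigma_w^2I), \tag{4}$$
with independent noise in each round.
3. The server broadcasts an arbitrary message to all devices without error.

A device's signals may be any measurable functions of its entire loss, the broadcasts, the channel gains, and private and public randomness. We write $\mathsf{snr}=\gamma^2P/\sigma_w^2$.

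### D. AirComp Based Anchored FedSplit Algorithm

The algorithm has parameters $q_0,q_1,\delta_0,\delta_1\in(0,1)$ and step size $s=\frac{1-q_0}{\mu(1+q_1)}$. Device $n$ stores an input $b_n$ and an *anchor* $z_n$. The global model is $\bar z$. As in [3], all devices compute, whether or not they are selected.

1) *Local prox step:*
$$\theta_n=\operatorname{prox}_{sq_1/q_0,\,n}(b_n/q_0),\qquad a_n=\theta_n-s\nabla f_n(\theta_n),\qquad r_n=a_n-z_n. \tag{5}$$

2) *Aggregation step:* The server obtains an estimate $\hat r$ of $\bar r$. It also obtains the exact average $\bar u$ of anchor increments $u_n$, defined below. It broadcasts both.

3) *Local centering step:*
$$b_n^+=q_0\big(\bar z+(1-\delta_0)\hat r\big)-q_1\big(z_n-\bar z+(1-\delta_1)(r_n-\hat r)\big), \tag{6}$$
$$z_n^+=z_n+\hat r+u_n-\bar u. \tag{7}$$

Since $\bar z^+=\bar z+\hat r$, everyone knows $\bar z$. Setting $q_0=q_1=q$, $\delta_0=\delta_1=0$ and $\hat r=\bar r$ recovers (3).

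The aggregation step is analog on the in-phase component and coded on the quadrature component. Its parameters are $M\ge1$, $\nu\in(0,1]$ and integers $m,\tau\ge1$. It lasts $\tau$ rounds, and a device transmits only in the first of these in which it is selected.

In each round, the control words fix
$$R=\frac{1+\max_n\lfloor d\|r_n\|\rfloor}{d},\qquad \Delta=\frac R{\sqrt{dM}},$$
where the maximum is over the transmitting devices. Each of them rounds the coordinates of $r_n/\Delta$ randomly and without bias to neighboring integers, obtaining $k_n\in\mathbb Z^d$.

Fresh public randomness supplies a set $J$ containing each coordinate independently with probability $\nu$. It also supplies a matrix $\Xi\in[0,1)^{\lfloor d/m\rfloor\times d}$ with independent uniform entries. Let $k_{n,J}$ be $k_n$ with the coordinates outside $J$ set to zero. The hash $c_n$ consists of $m$ copies of $\Xi k_{n,J}$, reduced modulo 1 to $[-\frac12,\frac12)$ and padded with zeros. The device sends

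$$x_n^t=\frac{\gamma\sqrt{P/2}}{h_n^t}\left(\frac{k_n}{\sqrt M+1}+2\mathrm i\,c_n\right). \tag{8}$$

This meets the power constraint, because $\|k_n\|\le\sqrt d(\sqrt M+1)$.

The rescaled real part of $y^t$ is a noisy copy $\hat k$ of $\sum_nk_n$. From $\hat k$ and the imaginary part, the server decodes $\sum_nk_{n,J}$ exactly, as described in Lemma 1. With $p_\tau=1-(1-p)^\tau$, we set
$$\hat r=\frac1{Np_\tau}\sum_{\text{rounds}}\Delta\hat k,\qquad u_n=\frac{\Delta k_{n,J}}{1+B/(2M)}.$$
Silent devices have $u_n=0$, and rounds without transmitters contribute zero.

> **Algorithm 1: AirComp based anchored FedSplit**
>
> Initialize $b_n=z_n=0$. Repeat $\lfloor T/\tau\rfloor$ times:
> 1. Every device computes $r_n$ by (5).
> 2. The selected devices transmit (8), and the server broadcasts $\hat r$ and $\bar u$.
> 3. Every device applies (6) and (7).
>
> Output the projection of $\bar z$ onto the unit ball. If a control word overflows or the decoder finds no unique candidate, output zero.

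## III. Convergence Analysis

In this section, we state the optimal exponent. Achievability follows from a Lyapunov function that treats averages and deviations separately. The converse follows from losses whose relevant directions can only be discovered in a prescribed order.

### A. Preliminaries

**Assumption 1.** Each $f_n$ is $\mu$-strongly convex and $L$-smooth, with $\kappa\ge2$.

**Assumption 2.** $\|\nabla f_n(0)\|\le\mu$ for all $n$.

**Assumption 3.** The sets $\mathcal B^t$ are i.i.d. and independent of the losses, with $1\le B\le N$. Every pair of devices is selected jointly with the same probability $p'\le p^2$.

Assumption 2 fixes the scale and gives $\|\theta^*\|\le1$. Assumption 3 covers the threshold rule under i.i.d. fading, as well as the uniformly random $B$-subsets analyzed in [3].

Let $\mathcal E_d(T)$ be the infimum, over all $T$-round protocols, of the worst-case value of $\mathbb E\|\hat\theta-\theta^*\|^2$. The lower and upper minimax exponents are

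$$\underline E=\liminf_{T\to\infty}\frac{-1}T\ln\limsup_{d\to\infty}\mathcal E_d(T),\qquad
\overline E=\limsup_{T\to\infty}\frac{-1}T\ln\liminf_{d\to\infty}\mathcal E_d(T). \tag{9}$$

Define
$$H(\rho)=\left(\frac{1+\sqrt\rho}{1-\sqrt\rho}\right)^2,\qquad
\Psi_{v,\eta}(\rho)=\frac{H(\rho)}{1+\frac{4v}{\rho-1+\eta}},\qquad \Psi=\Psi_{1/B,\,p}.$$
Note that $H(q^2)=\kappa$. The function $\Psi$ increases from $0$ to $\infty$ on $(1-p,1)$. Hence there is a unique $\rho_\star$ in this interval with $\Psi(\rho_\star)=\kappa$, that is,

$$\boxed{\;\left(\frac{1+\sqrt{\rho_\star}}{1-\sqrt{\rho_\star}}\right)^2=\kappa\left(1+\frac4{B(\rho_\star-1+p)}\right).\;} \tag{10}$$

Put $E_\star=\ln(1/\rho_\star)$. We have $\rho_\star>q^2>e^{-4}$.

We will use one elementary fact. For every $\vartheta\in(0,1)$ there is $c>0$ such that, for all $\rho\in[e^{-4},1)$,

$$H(\rho^\vartheta)\ge(1+c)H(\rho),\qquad 1-\rho\ge(1+c)(1-\rho^\vartheta). \tag{11}$$

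Indeed, both ratios are continuous and exceed one, and their limits as $\rho\to1$ are $\vartheta^{-2}$ and $\vartheta^{-1}$.

### B. Main Results

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $K=K(\varepsilon)$ such that the following hold under Assumptions 1–3, for all $N\ge K$ and all $B$ and $\kappa$.*

1. *At every SNR, $\overline E\le(1+\varepsilon)E_\star$.*
2. *If $\mathsf{snr}\ge K\sqrt B$, then Algorithm 1 gives $\underline E\ge(1-\varepsilon)E_\star$.*

**Theorem 3.** *Let Assumptions 1–3 hold.*

1. *For every $N\ge2$ and every SNR, $\overline E\le\ln\big(1/\max\{q^2,1-p\}\big)$.*
2. *For every $\varepsilon\in(0,1)$ and $\mathsf{snr}>0$ there is $K=K(\varepsilon,\mathsf{snr})$ such that Algorithm 1 gives $\underline E\ge(1-\varepsilon)\ln(1/q^2)$ whenever*
$$B\ge K\left(\sqrt{N\ln N}+\frac{N\ln N}{\sqrt\kappa}\right).$$

*Proof.* See Appendix A for the second parts and Appendix B for the first parts. ∎

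*Remark 2*: The right-hand side of (10) is an effective condition number, and it is always at least $\kappa(1+4N/B^2)$. Hence the order $\sqrt\kappa\log(1/\epsilon)$ sought in [3] requires $B=\Omega(\sqrt N)$, whatever the algorithm and the power. Equation (10) also gives $1-\rho_\star\le2p\sqrt{N/\kappa}$. For $\kappa\gg N$ we may therefore replace $\rho_\star-1+p$ by $p$, which yields (1).

*Remark 3*: The proof of the converse also applies to separate noiseless links carrying polynomially many bits in $d$. In the regimes of Theorems 2 and 3, one noisy superposition per round is therefore asymptotically as good as such a link from every selected device.

## IV. Numerical Examples

Table I evaluates (10). The entries are values of the limiting formula, not simulation results.

**Table I.** Rounds per factor $e$ in mean-squared error, for $N=10^4$.

| | $B=10$ | $B=10^2$ | $B=10^3$ | $B=10^4$ |
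|---|---|---|---|---|
| $1/E_\star$, $\kappa=10^2$ | 1002 | 99.8 | 9.52 | 2.49 |
| $1/E_\star$, $\kappa=10^6$ | 5530 | 602 | 255 | 250 |
| Noiseless bound of [10] with its best step size, $\kappa=10^6$ | 16300 | 5050 | 1590 | 501 |

### A. Well-conditioned Setting

For $\kappa=10^2$, the first three entries are close to $1/\ln\frac1{1-p}$. The bottleneck is the wait for each device to be heard, so raising the threshold slows learning directly.

### B. Ill-conditioned Setting

For $\kappa=10^6$, silencing 90% of the devices costs about 2% more rounds. Under unit-variance Rayleigh fading we have $p=e^{-\gamma^2}$, and the slowdown in (1) is $\sqrt{1+4e^{2\gamma^2}/N}$. The threshold can thus be raised to $\gamma^2=\frac12\ln(N/4)$ before the slowdown reaches $\sqrt2$.

## V. Conclusion

In this paper, we determined the minimax convergence exponent of large over-the-air FL systems with random device selection, and showed that an anchored form of FedSplit attains it. The results are asymptotic in the model dimension and the number of devices. When $\mathsf{snr}=O(\sqrt B)$ and $B$ is below the range of Theorem 3, our converse still holds, but the exact exponent remains open.

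## Appendix A: Proof of Achievability

**Lemma 1.** *Suppose that*
$$\nu\ln\left(9+\frac{300M}{\mathsf{snr}}\right)<\frac1m\ln\frac{m\,\mathsf{snr}}9. \tag{12}$$
*Then the decoding error probability tends to zero as $d\to\infty$, uniformly in $r$. Define*
$$v=\frac{1+B/(2M)+4/\mathsf{snr}}{Np_\tau},\qquad\eta=\frac{\nu p_\tau}{1+B/(2M)}.$$
*Given the past, and disregarding overflow,*
$$\mathbb E\hat r=\bar r,\qquad \mathbb E\|\hat r-\bar r\|^2\le v\|r\|_N^2,\qquad \mathbb Eu=\eta r,\qquad\mathbb E\|u\|_N^2\le\eta\|r\|_N^2, \tag{13}$$
*where the two inequalities hold up to an additive term $O((1+\|r\|_N^2)/d)$.*

*Proof.* The noise in $\hat k$ has variance $\varsigma^2=(\sqrt M+1)^2/\mathsf{snr}\le4M/\mathsf{snr}$ per entry. Averaging the $m$ copies in the imaginary part gives $\Xi\sum_nk_{n,J}$ modulo 1, with noise variance $1/(4m\,\mathsf{snr})$ per entry.

The decoder seeks an integer vector supported on $J$ that passes two tests. It must match $\hat k$ on $J$, and its hash must match the second observation modulo 1. The tolerance in each test is $\sqrt2$ times the root-mean-square norm of the corresponding noise. The true sum passes with probability tending to one.

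A ball of radius $\varrho\sqrt k$ in $\mathbb R^k$ has volume at most $(2\pi e\varrho^2)^{k/2}$. The number of integer vectors passing the first test is thus at most
$$\big(2\pi e(\sqrt2\varsigma+\tfrac12)^2\big)^{|J|/2}\le(9+300M/\mathsf{snr})^{|J|/2}.$$
These vectors do not depend on $\Xi$, and $\Xi$ maps a nonzero integer vector to a uniform point modulo 1. Each wrong candidate therefore passes the second test with probability at most $(9/(m\,\mathsf{snr}))^{\lfloor d/m\rfloor/2}$. Since $|J|/d\to\nu$ in probability, (12) and a union bound prove the first claim.

Let $\mathcal S$ be the set of devices that transmit during the $\tau$ rounds. It contains each device with probability $p_\tau$. It contains each pair with a probability $p''\le p_\tau^2$, because $(1-2p+p')^\tau\le(1-p)^{2\tau}$. Hence $\sum_{n\in\mathcal S}r_n$ has mean $Np_\tau\bar r$ and variance
$$(p_\tau-p'')\sum_n\|r_n\|^2-(p_\tau^2-p'')\Big\|\sum_nr_n\Big\|^2\le Np_\tau\|r\|_N^2.$$

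In a round with transmitting set $\mathcal S'$, we have $R^2\le\sum_{n\in\mathcal S'}\|r_n\|^2$ up to the stated additive term. Rounding adds variance at most $|\mathcal S'|R^2/(4M)$. The channel adds $d\varsigma^2\Delta^2\le4R^2/\mathsf{snr}$. Both errors are conditionally centered.

Given $n\in\mathcal S'$, the expected size of $\mathcal S'$ is at most $1+B\le2B$. Over the $\tau$ rounds, the two expected variances are therefore at most $B/(2M)$ and $4/\mathsf{snr}$ times $Np_\tau\|r\|_N^2$. This proves the claims on $\hat r$. The same rounding bound, with each coordinate retained with probability $\nu$, proves the claims on $u$. ∎

**Lemma 2.** *Assume (12). For $\lambda\in(0,\eta)$ and $\phi_0,\phi_1>0$, set*
$$q_i^2=1-\lambda(1+\phi_i),\qquad\delta_0=\frac{\phi_0(1-\lambda)}{q_0^2},\qquad\delta_1=\frac{\phi_1(\eta-\lambda)}{q_1^2}. \tag{14}$$
*Suppose that these numbers lie in $(0,1)$ and that*
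$$\kappa\le\kappa':=\frac{(1+q_0)(1+q_1)}{(1-q_0)(1-q_1)}, \tag{15}$$
$$q_1^2\delta_1(1-\delta_1)\ge(4+\phi_0)v,\qquad q_0^2\delta_0(1-\delta_0)\ge(4+\phi_0)v+\phi_1\eta. \tag{16}$$
*Then $\underline E\ge\frac1\tau\ln\frac1{1-\lambda}$.*

*Proof.* By (5), $b_n=q_0\theta_n+q_1s\nabla f_n(\theta_n)$. Define
$$a_n^*=z_n^*=\theta^*-s\nabla f_n(\theta^*),\qquad b_n^*=q_0\theta^*+q_1s\nabla f_n(\theta^*).$$
Then $\bar z^*=\theta^*$ and $b_n^*=q_0\bar z^*-q_1\tilde z_n^*$. From now on, $a,b,z$ denote deviations from these values. Equations (6), (7) and $r=a-z$ are unchanged.

Put $e=\theta_n-\theta^*$ and $g=\nabla f_n(\theta_n)-\nabla f_n(\theta^*)$. The choice of $s$ gives
$$\|a_n\|^2-\|b_n\|^2=s^2(1-q_1^2)\langle g-\mu e,\;g-\kappa'\mu e\rangle\le0. \tag{17}$$
The last step is the standard inequality for a $\mu$-strongly convex and $\kappa'\mu$-smooth function [18, Theorem 2.1.12].

Consider a run without overflow or decoding errors, and omit the $O(1/d)$ terms for the moment. By (6),
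$$b_n^+=q_0\big((1-\delta_0)\bar a+\delta_0\bar z\big)-q_1\big((1-\delta_1)\tilde a_n+\delta_1\tilde z_n\big)+\chi(\hat r-\bar r),$$
where $\chi=q_0(1-\delta_0)+q_1(1-\delta_1)\le2$. Hence (13) yields
$$\begin{aligned}
\mathbb E\|b^+\|_N^2\le{}&q_0^2\big[(1-\delta_0)\|\bar a\|^2+\delta_0\|\bar z\|^2-\delta_0(1-\delta_0)\|\bar r\|^2\big]\\
&+q_1^2\big[(1-\delta_1)\|\tilde a\|_N^2+\delta_1\|\tilde z\|_N^2-\delta_1(1-\delta_1)\|\tilde r\|_N^2\big]+4v\|r\|_N^2.
\end{aligned}$$
Since $\bar z^+=\bar z+\hat r$ and $\tilde z^+=\tilde z+\tilde u$, it also yields
$$\mathbb E\|\bar z^+\|^2\le\|\bar a\|^2+v\|r\|_N^2,$$
$$\mathbb E\|\tilde z^+\|_N^2\le(1-\eta)\|\tilde z\|_N^2+\eta\|\tilde a\|_N^2+\eta\|\bar r\|^2.$$

Let $V=\|b\|_N^2+\phi_0\|\bar z\|^2+\phi_1\|\tilde z\|_N^2$, and add the three bounds with weights $1,\phi_0,\phi_1$. By (16), the coefficients of $\|\bar r\|^2$ and $\|\tilde r\|_N^2$ are nonpositive. By (14) and (17),
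$$\mathbb EV^+\le(1-\lambda)\big(\|a\|_N^2+\phi_0\|\bar z\|^2+\phi_1\|\tilde z\|_N^2\big)\le(1-\lambda)V.$$

Since $\|r\|_N^2=O(V)$, the omitted terms add $O((1+V)/d)$. By Assumption 2, the initial value of $V$ is at most a constant $V_0$ independent of $d$ and of the losses. For fixed $T$, Markov's inequality and Lemma 1 show that overflow and decoding errors have vanishing probability. On that event the squared error is at most 4. Thus
$$\limsup_{d\to\infty}\mathcal E_d(T)\le(V_0/\phi_0)(1-\lambda)^{\lfloor T/\tau\rfloor}.\qquad∎$$

**Lemma 3.** *Consider a sequence of systems satisfying (12), with $v\to0$. Let $\rho=1-\lambda\in[e^{-4},1)$ satisfy*
$$\limsup\lambda/\eta<1,\qquad\liminf\Psi_{v,\eta}(\rho)/\kappa>1.$$
*Then eventually $\underline E\ge\frac1\tau\ln(1/\rho)$.*

*Proof.* Take $\phi_0=\sqrt v$ and $\phi_1=4v(1+v^{1/4})/(\eta-\lambda)$. Then $\phi_1\eta=O(v)$, $q_i^2=\rho-O(\sqrt v)$, $\delta_0=O(\sqrt v)$ and $\delta_1=O(v)$. Hence (16) eventually holds. So does (15), because
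$$\kappa'=\frac{(1+q_0)^2(1+q_1)^2}{\lambda^2(1+\phi_0)(1+\phi_1)}\sim\Psi_{v,\eta}(\rho).\qquad∎$$

**Proof of Theorem 2, part 2.** If no $K$ works, there is a sequence of counterexamples with $N\to\infty$ and $\mathsf{snr}/\sqrt B\to\infty$. Passing to a subsequence, either $B\to\infty$ or $B$ is bounded.

Let $\rho=1-\lambda=\rho_\star^{1-\varepsilon}$. By (11), $\lambda\le p/(1+c)$ and $\Psi(\rho)\ge(1+c)\kappa$. Choose $\nu=m=1$ and $M=\mathsf{snr}\sqrt B$. Then (12) eventually holds, $v\sim1/(Np_\tau)$ and $\eta\sim p_\tau$.

If $B\to\infty$, take $\tau=1$. Then $v\to0$ and $\Psi_{v,\eta}(\rho)\sim\Psi(\rho)$, so Lemma 3 applies.

If $B$ is bounded, take $\tau=\lceil N^{1/4}\rceil$. Then $\eta\sim\tau p$, $v\sim1/(\tau B)\to0$, $1-\rho^\tau\sim\tau\lambda$ and $\tau^2Bp\to0$. Therefore
$$\Psi_{v,\eta}(\rho^\tau)\sim\frac{4B(p-\lambda)}{\lambda^2}\sim\Psi(\rho),$$
and Lemma 3 applies to $\rho^\tau$.

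In both cases, eventually $\underline E\ge\ln(1/\rho)=(1-\varepsilon)E_\star$, a contradiction. ∎

**Proof of Theorem 3, part 2.** Consider any sequence satisfying the hypothesis with $K\to\infty$. Take
$$\tau=1,\qquad M=B,\qquad m=\lceil9e/\mathsf{snr}\rceil,\qquad\nu=\frac1{2m\ln(9+300N/\mathsf{snr})}.$$
Then (12) holds, $v=O(1/B)\to0$ and $\eta\asymp B/(N\ln N)$. Let $\rho=1-\lambda=q^{2(1-\varepsilon)}$, so that $\lambda\le4/\sqrt\kappa$. The hypothesis gives $v/\eta\to0$ and $\lambda/\eta\to0$. Hence $\Psi_{v,\eta}(\rho)\sim H(\rho)\ge(1+c)\kappa$, and Lemma 3 applies. ∎

## Appendix B: Proof of the Converse

We normalize $\mu=1$. We first reduce arbitrary protocols to a geometric question, and then construct the required geometry.

### A. From Designs to Hard Losses

A *design* consists of a vector $x$ and countably many vectors $g_j$ in a Hilbert space, with $\sum_j\|g_j\|^2<\infty$. Each index $j$ is owned by one device. At most one index per device is called a *source*.

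For every realization of the selected sets, each index has an *activation time* $A_j\ge0$, which is zero for sources. Its *release time* $A_j^+$ is the first round after $A_j$ in which its owner is selected. The vectors themselves do not depend on the realization. We require:

- **(D1)** Vectors with the same owner are orthogonal, and $Nx+\sum_jg_j=0$.
- **(D2)** $\|g_j\|^2\le(\kappa-1)\langle g_j,x\rangle$ unless $j$ is a source.
- **(D3)** $g_j\perp g_{j'}$ whenever $A_j^+<A_{j'}$.

Let $D_T$ be the distance from $x$ to the span of $\{g_j:A_j^+\le T\}$.

**Lemma 4.** *For every design there is $c>0$ such that $\liminf_d\mathcal E_d(T)\ge c\,\mathbb ED_T^2$ for all $T$.*

*Proof.* Rescale the design so that all sources have norm at most $1/2$. This accounts for $c$. Fix a finite index set $\mathcal J$ containing the sources, and let $\mathcal J_n$ be the part owned by device $n$. By (D1), $\zeta=\frac1N\|\sum_{j\notin\mathcal J}g_j\|$ can be made arbitrarily small. Below, all indices lie in $\mathcal J$, and $o(1)$ refers to $d\to\infty$.

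*Step 1: The losses.* Let $G$ map the span of $x$ and the $g_j$ into $\mathbb R^d$, with i.i.d. $\mathcal N(0,1/d)$ entries in an orthonormal basis. For each non-source $j$, form a list $\Lambda_j$ of $d^5$ vectors. It contains $Gg_j$ at an independent uniform position. Its other entries are independent decoys with law $\mathcal N(0,\|g_j\|^2I/d)$. Define
$$C_n=\sum_{\text{source }j\in\mathcal J_n}Gg_j+\sum_{\text{other }j\in\mathcal J_n}\operatorname{conv}(\{0\}\cup\Lambda_j),$$
$$f_n(\theta)=\frac12\|\theta\|^2+\max_{y\in C_n}\left\{\langle y,\theta\rangle-\frac{\|y\|^2}{2(\kappa-1)}\right\}.$$
Then $\nabla f_n(\theta)=\theta+\operatorname{Proj}_{C_n}((\kappa-1)\theta)$. Assumption 1 holds, and Assumption 2 holds with probability tending to one. A device whose loss violates it sends zeros.

With probability tending to one, $G$ preserves inner products up to $o(1)$, and every decoy has a projection of norm $o(1)$ onto the range of $G$. Let $y_n=\sum_{j\in\mathcal J_n}Gg_j$. Checking the vertices of each summand of $C_n$, we get from (D1) and (D2) that
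$$\langle(\kappa-1)Gx-y_n,\;y-y_n\rangle\le o(1)\qquad\text{for all }y\in C_n.$$
Take $y=\operatorname{Proj}_{C_n}((\kappa-1)Gx)$ and add the projection inequality $\langle(\kappa-1)Gx-y,\,y_n-y\rangle\le0$. This gives $\|y-y_n\|=o(1)$. Hence $\|\nabla F(Gx)\|\le N\zeta+o(1)$, and by strong convexity
$$\|\theta^*-Gx\|\le\zeta+o(1). \tag{18}$$

*Step 2: A stronger protocol.* Fix a sequence of protocols indexed by $d$, and fix the channel realization. Give device $n$ its source vector and its lists. Call these, together with its private randomness, its *data*.

Split the noise in (4) into $|\mathcal B^t|$ independent equal parts, and let each selected device deliver its own noisy signal. Let it do so for each of the $d^3$ possible control answers, with independent noises. These signals and its control word form its message $M_{n,t}$. Make all messages and the server's randomness public, and let $\Pi_t$ be the public history after round $t$.

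The original protocol can be simulated from $\Pi_t$. The messages of a round are now simultaneous. By the Gaussian capacity bound, each carries $O(d^4)$ nats about its sender's data.

Given $G$, the devices' data and hidden positions are independent across devices. This remains true given $(G,\Pi_{t-1})$, since the likelihood of the history factors over devices. The conditional law of $M_{n,t}$ is therefore a kernel $Q_{n,t}$ that depends only on $\Pi_{t-1}$ and $(Gg_j)_{j\in\mathcal J_n}$.

*Step 3: Inactive vectors do not affect messages.* For $n\in\mathcal B^t$, split $(Gg_j)_{j\in\mathcal J_n}$ into $U$, consisting of the vectors with $A_j<t$, and $V$, consisting of the rest. All vectors in $U$ are released by round $t$. We claim that there is a kernel $Q'_{n,t}$, depending only on $(\Pi_{t-1},U)$, whose expected total variation distance from $Q_{n,t}$ is $o(1)$.

We use induction on $t\le T$. Consider a hybrid process in which device $n$ behaves as prescribed, while the other devices use the kernels $Q'$ before round $t$. Couple it with the real process round by round. By the induction hypothesis, the law of $(G,\Pi_{t-1},M_{n,t})$ changes by $o(1)$ in total variation.

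Let $W$ consist of $U$ and all $Gg_j$ with $A_j^+<t$. By (D1) and (D3), the Gaussian vectors in $V$ are independent of each other and of $W$. Let $\Lambda$ denote the lists that contain them. The entries of $\Lambda$ are then mutually independent. They are also independent of their hidden positions, of $W$, and of the remaining data of device $n$.

In the hybrid process, $Z=(W,\Pi_{t-1},M_{n,t})$ is generated without using these positions. It depends on $\Lambda$ only through the messages of device $n$, so $I(\Lambda;Z)=O(Td^4)$. The $d^5$ simultaneous cyclic shifts of the positions partition the entries of $\Lambda$. Mutual information is superadditive over independent variables, so
$$I(V;Z)\le I(\Lambda;Z)/d^5=o(1).$$

By Pinsker's inequality and the coupling, the real law of $(\Pi_{t-1},U,V,M_{n,t})$ is within $o(1)$ of a law under which $V$ is independent of the rest. Let $Q'_{n,t}$ be the conditional law of $M_{n,t}$ under the latter. The expected distance between two conditional laws is at most twice the distance between the joint laws. This proves the claim.

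*Step 4: Conclusion.* Replace all kernels by $Q'$. Up to $o(1)$ in total variation, the output is then generated from the vectors $Gg_j$ with $A_j^+\le T$ alone. The component $x^\perp$ of $x$ orthogonal to these $g_j$ has norm at least $D_T$, and $Gx^\perp$ is independent of them.

Thus $\|\hat\theta-Gx\|\ge D_T-o(1)$ with probability tending to one. The law of the losses does not depend on the channel realization. By (18) and Fatou's lemma,
$$\liminf_d\mathcal E_d(T)\ge\mathbb E(D_T-\zeta)_+^2.$$
Letting $\zeta\to0$ completes the proof. ∎

### B. Proof of Theorem 3, Part 1

First give each device only a source, with the sources orthonormal, and let $x=-\frac1N\sum_ng_n$. Then $\mathbb ED_T^2=(1-p)^T/N$.

Next take mutually orthogonal levels $i=0,1,\dots$. Level $i$ contains a unit vector $e_0^i$, and unit vectors $e_1^i,\dots,e_N^i$ that are orthogonal to $e_0^i$ and sum to zero. Vectors of level $-1$ are zero. Put
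$$x=\sum_iq^ie_0^i,\qquad g_{i,n}=\frac{(\sqrt\kappa+1)q^i}2\big(e_0^{i-1}-e_n^{i-1}-e_0^i-e_n^i\big).$$
The index $(i,n)$ has owner $n$ and activation time $i$. The sources are those with $i=0$.

Condition (D1) follows from $(\sqrt\kappa+1)(1-q)=2$. For $i\ge1$, we have $\langle g_{i,n},x\rangle=q^{2i-1}$ and $\|g_{i,n}\|^2=(\sqrt\kappa+1)^2q^{2i}$, so (D2) holds with equality. Condition (D3) holds because vectors whose indices $i$ differ by at least two are orthogonal. Finally, $D_T\ge q^T$. Applying Lemma 4 to both designs proves the claim. ∎

### C. The Tree Design

Fix $X,Y>0$ and define
$$\alpha_\pm=\frac12\left(1\pm\frac{NX}{N-1}\right),\qquad\beta=\frac{1-NY}{N-1},$$
$$\begin{aligned}
\Gamma&=\alpha_+\big((\kappa-1)(X+Y)+2\alpha_+\big),\\
\Gamma_0&=\alpha_-\big((\kappa-1)(X-Y)-2\alpha_-\big),\\
\Gamma_1&=(N-1)\beta\big((\kappa-1)Y-\beta\big).
\end{aligned}$$
Expanding gives
$$\Gamma-\Gamma_0-\Gamma_1=2\alpha_+^2+2\alpha_-^2+(N-1)\beta^2+(\kappa-1)\left(\frac{NX^2}{N-1}+NY^2\right)>0. \tag{19}$$

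**Lemma 5.** *Suppose that $\Gamma_0,\Gamma_1>0$, that $\rho\in(1-p,1)$, and that*
$$\frac{\Gamma_0}\rho+\frac{p\,\Gamma_1}{\rho-1+p}>\Gamma. \tag{20}$$
*Then $\overline E\le\ln(1/\rho)$.*

*Proof.* We build a rooted tree in which each node $\omega$ has $N-1$ member devices. The members of the root are $1,\dots,N-1$. Each node has a *fast* child $\omega0$ with the same members. For each member $l$, it also has a *slow* child $\omega l$, whose members are all devices other than $l$.

Node $\omega$ carries a vector $e_0^\omega$ and a vector $e_n^\omega$ for each member $n$. All these vectors, over all nodes, are orthonormal. Define positive weights by
$$c_{\rm root}=1,\qquad c_{\omega0}^2=\frac{\Gamma_0}\Gamma c_\omega^2,\qquad c_{\omega l}^2=\frac{\Gamma_1}{(N-1)\Gamma}c_\omega^2.$$
By (19), $\sum_\omega c_\omega^2<\infty$. Put $x=\sum_\omega c_\omega\big(Xe_0^\omega+Y\sum_ne_n^\omega\big)$. Each member $n$ of $\omega$ owns
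$$g_{\omega,n}=-c_\omega\alpha_+(e_0^\omega+e_n^\omega)+
\begin{cases}
0,&\omega\text{ is the root (a source)},\\
c_{\omega'}\alpha_-(e_0^{\omega'}-e_n^{\omega'}),&\omega=\omega'0,\\
c_{\omega'}\beta\,e_l^{\omega'},&\omega=\omega'l.
\end{cases}$$

*Condition (D1).* At a given node, device $n$ uses only the directions $e_0+e_n$, $e_0-e_n$ and $e_l$ with $l\ne n$. These are orthogonal, and it uses each at most once. In the sum of all $g_{\omega,n}$, the coefficient of $e_0^\omega$ is
$$c_\omega(N-1)(\alpha_--\alpha_+)=-Nc_\omega X,$$
and the coefficient of $e_l^\omega$ is
$$c_\omega\big((N-1)\beta-\alpha_+-\alpha_-\big)=-Nc_\omega Y.$$

*Condition (D2).* The quantity $\|g_{\omega,n}\|^2-(\kappa-1)\langle g_{\omega,n},x\rangle$ equals $c_\omega^2\Gamma-c_{\omega'}^2\Gamma_0$ at a fast child. It equals $c_\omega^2\Gamma-c_{\omega'}^2\Gamma_1/(N-1)$ at a slow child. Both are zero.

*Condition (D3).* Define
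$$A(\text{root})=0,\qquad A(\omega0)=A(\omega)+1,\qquad A(\omega l)=\min\{t>A(\omega):l\in\mathcal B^t\}.$$
The vector $g_{\omega,n}$ is activated at time $A(\omega)$, and hence released at time $A(\omega n)$. Give each coordinate $e_i^\omega$ the label $A(\omega i)$.

Every coordinate in the support of $g_{\omega,n}$ has its label in $[A(\omega),A(\omega n)]$. The only case needing comment is $e_n^{\omega'}$ with $\omega=\omega'0$, for which
$$A(\omega)=A(\omega')+1\le A(\omega'n)\le A(\omega n).$$
So a vector released before another is activated has a support disjoint from it.

*The remaining error.* Vectors released by round $T$ are orthogonal to all coordinates with labels above $T$. Hence
$$\mathbb ED_T^2\ge X^2S(T),\qquad S(T)=\sum_\omega c_\omega^2\Pr\{A(\omega)>T\}.$$
Along any path from the root, the increments of $A$ are independent. They equal 1 on fast edges and are geometric with parameter $p$ on slow edges. Therefore $S(T)\ge1$ for $T<0$, and for $T\ge0$,
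$$S(T)=\sum_{i\ge1}\pi_iS(T-i),\qquad\pi_i=\frac{\Gamma_0}\Gamma\mathbf 1\{i=1\}+\frac{\Gamma_1}\Gamma p(1-p)^{i-1}.$$
By (20), there is $i_0$ with $\sum_{i\le i_0}\pi_i\rho^{-i}\ge1$. Induction gives $S(T)\ge\rho^{T+i_0}$ for all $T\ge-i_0$. Lemma 4 completes the proof. ∎

### D. Proof of Theorem 2, Part 1

Suppose there is a sequence of counterexamples with $N\to\infty$. Put $\rho=1-\lambda=\rho_\star^{1+\varepsilon}$ and $\lambda_\star=1-\rho_\star$. By part 1 of Theorem 3, $\rho>\max\{q^2,1-p\}$.

We first locate the parameters. By (11),
$$H(\rho_\star)\ge(1+c)H(\rho)>(1+c)\kappa,\qquad\lambda_\star\le\frac\lambda{1+c}<\frac p{1+c}.$$
Thus $p-\lambda_\star\asymp p$, and (10) forces $Bp=Np^2=O(1)$. In particular, $\lambda<p\to0$. Since $\lambda\asymp\lambda_\star$, equation (10) also gives
$$\kappa\lambda^2\asymp Bp=O(1),\qquad\text{and hence}\qquad\kappa=\Omega(N). \tag{21}$$
Moreover, $\Psi(\rho)\le\kappa/(1+c)$ and $H(\rho)\sim16/\lambda^2$. Therefore
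$$\frac{\kappa\lambda^2}{16}+\frac{\kappa\lambda^2}{4B(p-\lambda)}\ge1+c-o(1). \tag{22}$$

Now choose
$$X=\frac\lambda4+\frac1{N^{1/4}\sqrt\kappa},\qquad Y=\frac\lambda{2B}.$$
By (21), $Y\asymp(N\kappa)^{-1/2}=o(X)$, $X\to0$ and $\kappa X\to\infty$. Also $NY=\lambda/(2p)<1/2$, so $0<\beta\le1/(N-1)=o(\kappa Y)$. Consequently
$$\Gamma_0\sim\frac{\kappa X}2\ge\frac{\kappa\lambda}8,\qquad\Gamma_1\sim\left(1-\frac\lambda{2p}\right)\frac{\kappa\lambda}{2B},$$
and both are eventually positive. Equation (19) becomes
$$\Gamma-\Gamma_0-\Gamma_1=1+\frac{\kappa\lambda^2}{16}+\frac{\kappa\lambda^2}{4Bp}+o(1). \tag{23}$$

On the other hand,
$$\begin{aligned}
\frac{\Gamma_0}\rho+\frac{p\,\Gamma_1}{p-\lambda}-\Gamma_0-\Gamma_1
&\ge\lambda\Gamma_0+\frac{\lambda\Gamma_1}{p-\lambda}\\
&\ge(1-o(1))\left[\frac{\kappa\lambda^2}8+\frac{\kappa\lambda^2}{4B(p-\lambda)}+\frac{\kappa\lambda^2}{4Bp}\right].
\end{aligned}$$
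The terms in (23) are bounded by (21). By (22), the last display therefore exceeds (23) by at least $c-o(1)$. Thus (20) eventually holds, and Lemma 5 gives $\overline E\le\ln(1/\rho)=(1+\varepsilon)E_\star$, a contradiction. ∎
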